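# Local Rademacher Complexities and Efficient Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for the squared loss, attaining a fast rate in polynomial time is equivalent to computing in polynomial time a localized error bound that is small on random signs. The equivalence holds for every class that is star-shaped around zero, and it loses only constant factors in the rate. In particular, an efficiently computable upper bound on the local Rademacher averages is attained by an efficient learner that knows nothing else about the class. The bound must be available around arbitrary centres, and we show that this requirement cannot be dropped.

## 1 Introduction

This article is about the computational meaning of local Rademacher averages. For a class $\mathcal F$, points $X_1,\dots,X_n$ and a function $g$, the local average with centre $g$ and squared radius $r$ is

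$$\mathbb E_\sigma\sup\Big\{\frac1n\sum_{i=1}^n\sigma_i(f-g)(X_i)\ :\ f\in\mathcal F,\ \ \frac1n\sum_{i=1}^n(f-g)^2(X_i)\le r\Big\},$$

where the $\sigma_i$ are independent uniform signs. Bartlett, Bousquet and Mendelson [3, 4], building on [12, 18], showed that the fixed point of such averages controls the error of empirical risk minimization, with rates as fast as $1/n$. At the end of [3] they observe that evaluating the averages is itself an empirical minimization problem, and ask whether it can be solved efficiently.

When empirical minimization is intractable, two questions remain. What is the best localized bound that can be *computed* in polynomial time, by any method? And what is the best rate that can be *attained* in polynomial time, by any learner? We prove that the two questions have the same answer.

The main direction turns a bound into a learner. The bound is an arbitrary algorithm that returns one number. It need not come from a convex relaxation, it need not be continuous, and it never exhibits a member of the class. We evaluate it on random signs, and construct a learner whose excess risk is at most a constant times the value obtained. Theorem 1 gives three such equivalences, one each for guarantees with constant probability, with exponential tails, and in the leave-one-out sense.

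The closest earlier work is that of Vadhan [19] and of Kothari and Livni [14]. They showed that learning a Boolean class is polynomially equivalent to refuting random labels, and [14] proposes refutation as a computational analogue of the global Rademacher complexity. The reduction in [14] turns a refuter that uses $m$ examples into a learner that uses $O(m^3/\epsilon^2)$. Daskalakis and Golowich [9] learn from the value of the minimal empirical risk, with a sample size cubic in the dimension. Recent equivalences for agnostic classification appear in [6, 16]. A polynomial loss in sample size erases the difference between $1/n$ and $1/\sqrt n$, which is the purpose of localization. To our knowledge, no characterization of the fast rates of efficient learners has been published.

The proof rests on a prediction lemma. Suppose that a large subset of the cube is recognizable, and that the signs of the residuals are exponentially unlikely to fall in it. Then the corrections needed to steer those signs into the set predict the residuals. Steering by conditional probabilities is taken from the online tampering algorithm of Etesami, Mahloujifar and Mahmoody [10]. Prediction by random completion goes back to Cover [8], and was combined with randomized rounding in [7]. We also use the reverse martingale method of [1], the offset process of [17], and repeated fitting of residuals as in [11].

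Our results concern the squared loss with bounded labels. The learners are improper, and we make no attempt to obtain practical constants or running times.

Section 2 fixes notation, and Section 3 defines the complexities and states the main theorem. Section 4 contains the prediction lemmas. Sections 5 and 6 prove the two directions of the equivalence. Section 7 shows that centres outside the class are necessary.

## 2 Definitions and Notation

Let $\mathcal X$ be a set of finite binary strings and $\mathcal F$ a nonempty class of functions from $\mathcal X$ to $[-1,1]$. Let $P$ be a distribution on $\mathcal X\times[-1,1]$ with regression function $f_P(X)=\mathbb E[Y\mid X]$. A *centre* is any function $g:\mathcal X\to[-1,1]$. Its risk and excess risk are

$$L(g)=\mathbb E(g(X)-Y)^2,\qquad \mathcal E(g)=L(g)-\inf_{f\in\mathcal F}L(f).$$

Thus $\mathcal E(g)\le4$, and $\mathcal E(g)$ may be negative. For points $\mathbf X=(X_1,\dots,X_m)$ and signs $s\in\{-1,1\}^m$, put $P_mh=m^{-1}\sum h(X_i)$ and $R_m^sh=m^{-1}\sum s_ih(X_i)$. We write $Ph=\mathbb Eh(X)$, $a_+=\max(a,0)$, and $\mathrm{clip}$ for truncation to $[-1,1]$. The letter $C$ denotes absolute constants.

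A *learner* maps a sample to a centre $\hat f$. Its *leave-one-out excess risk* at size $m$ is at most $\epsilon$ if, for every list of $m$ examples presented in uniformly random order,

$$\mathbb E(\hat f(X_m)-Y_m)^2\le\inf_{f\in\mathcal F}\frac1m\sum_{i=1}^m(f(X_i)-Y_i)^2+\epsilon,$$

where $\hat f$ is trained on the first $m-1$ examples.

*Efficient* means randomized polynomial time, with real arithmetic at unit cost. For a learner this includes evaluating $\hat f$. All our reductions call the given algorithm polynomially often as a black box, so they apply uniformly to sequences of classes of growing dimension.

The class is *star-shaped around $0$* if $\beta f\in\mathcal F$ for all $f\in\mathcal F$ and $\beta\in[0,1]$. A *model* is a set $\mathcal P$ of distributions that contains, along with $P$, every distribution with the same marginal on $\mathcal X$ and with regression function $f_P/9$. All distributions form a model, and so do those with a given marginal. If $\mathcal F$ is star-shaped around $0$, either model may be restricted to the well-specified case $f_P\in\mathcal F$.

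## 3 Measuring the Complexity Efficiently

We begin with algorithms that bound the local supremum itself.

**Definition 1.** A *local bound* is an algorithm that receives $\mathbf X$, the values of a centre $g$ on $\mathbf X$, a number $r>0$ and signs $s$, and returns $V(r,s)\ge0$ with

$$V(r,s)\ge\sup\{R_m^s(f-g):f\in\mathcal F,\ P_m(f-g)^2\le r\}.$$

If it is randomized, it may fail on each input with probability at most $e^{-m}$. Its *fixed point* $r_0(\mathbf X;g)$ is the infimum of the numbers $r_0\ge1/m$ such that $\mathbb E_\sigma V(r,\sigma)\le\sqrt{rr_0}$ for all $r\ge r_0$, for every ordering of the points and every outcome of the coins.

If $\mathbb E_\sigma V(r,\sigma)\le\psi(r)$ with $\psi(r)/\sqrt r$ non-increasing, and $\psi(r^*)=r^*>0$, then $r_0\le\max(r^*,1/m)$. So this is the fixed point of [3], applied to the computed quantity.

Arbitrary centres have no statistical cost. If the ball around $g$ contains some $f_0\in\mathcal F$, then the expected positive part of the supremum is at most $\sqrt{r/m}$ plus the local average with centre $f_0$ and squared radius $4r$.

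More generally, an algorithm may try to bound the excess risk of $g$ directly. A *statistic* receives $\mathbf X$, the values of $g$ on $\mathbf X$ and signs $s$, and returns $U\ge0$. Given an i.i.d. sample from $P$, we run it in two ways.

- *On data*, $s$ is the vector of *residual signs* $S_i$. These are independent given the sample, with means $(Y_i-g(X_i))/8$.
- *On noise*, $s=\sigma$ is uniform and independent of the sample.

**Definition 2.** A statistic is an *error bound* at $P$ if, for all $m$ and $g$, it satisfies $\mathbb P[U\ge\mathcal E(g)]\ge3/4$ on data. It is a *$\kappa$-confident bound* at $P$ if, for all $m$, $g$ and $x>0$, it satisfies on data

$$\mathbb P[\,U+\kappa x/m<\mathcal E(g)\,]\le e^{-x}.$$

We always take $\kappa\ge4$. For fixed points and coins, the *median on noise* is the least $M$ with $\mathbb P_\sigma[U\le M]\ge1/2$. We denote by $\hat r_U(\mathbf X;g)$ its average over the coins and the orderings of the points.

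**Theorem 1.** *Let $\mathcal F$ be star-shaped around $0$, let $\mathcal P$ be a model, and let $u(m)\ge1$ be non-decreasing and efficiently computable. In each of the following pairs, (a) and (b) are equivalent. All statements are required for every $m$, every $P\in\mathcal P$, every centre and every $x>0$.*

1. *Constant probability.*
   - *(a) An efficient learner has $\mathcal E(\hat f)\le O(u(m)/m)$ with probability at least $7/8$.*
   - *(b) An efficient error bound is at most $O((u(m)+x)/m)$ on noise with probability at least $1-e^{-x}$.*
2. *Exponential tails.*
   - *(a) An efficient learner has $\mathcal E(\hat f)\le O((u(m)+x)/m)$ with probability at least $1-e^{-x}$.*
   - *(b) An efficient $O(1)$-confident bound has $\hat r_U(\mathbf X;g)=O(u(m)/m)$ for all $\mathbf X$.*
3. *Leave-one-out.*
   - *(a) An efficient learner has leave-one-out excess risk $O(u(m)/m)$.*
   - *(b) An efficient local bound has $r_0(\mathbf X;g)=O(u(m)/m)$ for all $\mathbf X$.*

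*The constants on either side depend only on those on the other side. The implications from (b) to (a) hold for every class $\mathcal F$.*

In a well-specified model, $\mathcal E(g)=P(g-f_P)^2$. Parts 1 and 2 then say that efficient estimation is equivalent to efficient goodness-of-fit testing in which one of the two error probabilities is exponentially small. This is a computational counterpart of the theory of Le Cam and Birgé [15, 5], whose estimators run tests over an entire net.

Exponential confidence on one side is needed, because testing can otherwise be easier than estimation (see, for example, [13]). Take all functions on $d$ equally likely points. The statistic $\frac{64d}{m(m-1)}\sum_{i\ne j}S_iS_j\mathbf 1[X_i=X_j]$ has mean $\mathcal E(g)$ and variance $O(d/m^2+\mathcal E(g)/m)$. It therefore yields an error bound that is $O(\sqrt d/m)$ on noise with constant probability. The minimax rate, however, is $\min(1,d/m)$.

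We now relate the two definitions. Put

$$Q(h,s)=16R_m^sh-\tfrac12P_mh^2 .$$

**Lemma 1.** *Let the examples be independent, not necessarily identically distributed. Let $f,g$ be centres, $h=f-g$, and*

$$\Delta_f=\frac1m\sum_{i=1}^m\mathbb E\big[(g(X_i)-Y_i)^2-(f(X_i)-Y_i)^2\big].$$

*Then for all $x>0$,*

$$\mathbb P[Q(h,S)+1024x/m<\Delta_f]\le e^{-x},\qquad \mathbb P_\sigma[Q(h,\sigma)\ge256x/m]\le e^{-x}.$$

*Proof.* Write $h_i=h(X_i)$ and $\xi_i=S_ih_i-h_i^2/32$. Then $mQ(h,S)=16\sum\xi_i$ and $m\Delta_f=\sum\mathbb E[16S_ih_i-h_i^2]$. We have $|\xi_i|\le\frac{17}{16}|h_i|$, and $e^{-y}\le1-y+y^2$ for $|y|\le1$. Hence

$$\mathbb Ee^{-\xi_i/64}\le\exp\big(-\tfrac1{64}\mathbb E[S_ih_i-h_i^2/16]\big).$$

Multiplying over $i$ gives $\mathbb Ee^{m(\Delta_f-Q(h,S))/1024}\le1$. Also $\cosh y\le e^{y^2/2}$ gives $\mathbb E_\sigma e^{mQ(h,\sigma)/256}\le1$. Both claims follow from Markov's inequality. □

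**Lemma 2.** *A local bound yields a statistic $U$ whose median on noise is at most $Cr_0(\mathbf X;g)$, and such that, in the setting of Lemma 1, every $f\in\mathcal F$ satisfies*

$$\mathbb P[U+1024x/m<\Delta_f]\le e^{-x}.$$

*In particular, $U$ is a $1024$-confident bound at every $P$.*

*Proof.* Let $\rho_{-1}=0$ and $\rho_j=4^j/m$ for $0\le j\le k$, where $k$ is the least index with $\rho_k\ge4$. Define

$$U_0=\min\Big\{4,\ \max_{0\le j\le k}\Big(16\min_{j\le i\le k}V(\rho_i,s)-\frac{\rho_{j-1}}2\Big)\Big\}.$$

There are at most $3m$ calls, so all are correct except with probability $3e^{-m/2}$. In that case $U_0\ge\min\{4,Q(f-g,s)\}$ for all $f\in\mathcal F$, as one sees by choosing $j$ with $\rho_{j-1}\le P_m(f-g)^2\le\rho_j$.

Since $\Delta_f\le4$, only $x<m/256$ matters, and Lemma 1 gives $\mathbb P[U_0+1024x/m<\Delta_f]\le4e^{-x}$. So $U=U_0+1024(\log4)/m$ satisfies the displayed inequality. Letting $L(f)$ decrease to its infimum shows that $U$ is confident.

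For the median, let $j_0$ be the least index with $\rho_{j_0}\ge2^{18}r_0$. If there is none, then $U_0\le4\le2^{18}r_0$. Otherwise, by Markov's inequality,

$$\mathbb P_\sigma\big[\exists j\ge j_0:V(\rho_j,\sigma)>\rho_j/128\big]\le\sum_{j\ge j_0}128\sqrt{r_0/\rho_j}\le\tfrac12 .$$

Outside this event $U_0\le\rho_{j_0}/8\le2^{17}r_0$. □

## 4 Prediction Results

Let $G\subset\{-1,1\}^m$, and let $S_1,\dots,S_m$ be independent signs with unknown means $\eta_i\in[-\frac12,\frac12]$. Define the *exponent*

$$J=\min\Big\{1,\ \frac1m\log\frac1{\mathbb P[S\in G]}\Big\}\quad\text{if }|G|\ge2^m/3,$$

and $J=0$ otherwise. The first lemma converts this exponent into predictive gain.

**Lemma 3.** *There is an efficient predictor which, given a membership test for $G$, outputs $w_i\in[-\frac17,\frac17]$ after seeing only $S_1,\dots,S_{i-1}$, and whose gain $\Gamma=\sum_i(w_i\eta_i-w_i^2)$ satisfies*

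$$\mathbb E\exp\Big(\frac12\Big(\frac{mJ}{147}-\Gamma\Big)\Big)\le14 .$$

*Proof.* For a string $z$ of length $|z|\le m$, let $p(z)$ be the fraction of its completions that lie in $G$. Draw one list of $O(m^5)$ uniform sign vectors. Let $\hat p(z)$ be the estimate of $p(z)$ obtained by completing $z$ with their last $m-|z|$ coordinates. Put $\epsilon=1/(12m^2)$. By Hoeffding's inequality and a union bound, $|\hat p(z)-p(z)|\le\epsilon$ for all $z$, except with probability $e^{-m}$. Set

$$W(z)=\tfrac12\big(\hat p(z)+(2|z|+1)\epsilon\big)\in(0,1].$$

*The predictor.* If $W(\emptyset)<1/6$, it always outputs $0$. Otherwise it builds a string $z$, one sign at a time. At step $i$, with $z=(z_1,\dots,z_{i-1})$, it computes

$$q=\frac12\Big(\frac1{W(z,1)}-\frac1{W(z,-1)}\Big)$$

and outputs the truncation $w_i$ of $q$ to $[-\frac17,\frac17]$. It then sets $z_i=-\operatorname{sign}w_i$ with probability $7|w_i|$, and $z_i=S_i$ otherwise.

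The exponential in the statement never exceeds $e^m$, so inaccurate lists contribute at most $1$ to its expectation. Fix an accurate list. If $W(\emptyset)<1/6$, then $|G|<2^m/3$ and $J=\Gamma=0$. So assume $W(\emptyset)\ge1/6$.

*A pathwise inequality.* Write $W(z,\pm1)=\bar W(1\mp D)$. Accuracy of the list gives $W(z)\le\bar W\le1$. Now $q=D/(\bar W(1-D^2))$, so $|D|\le|q|$. We claim that

$$\frac1{W(z,z_i)}-\frac1{W(z)}\le\frac1{W(z,z_i)}-\frac1{\bar W}=q(z_i+D)\le w_iz_i+w_i^2.\tag{1}$$

The last inequality is immediate if $|q|\le1/7$. Otherwise $z_i=-\operatorname{sign}q$, and we need $|q|(1-|D|)\ge6/49$. This is clear if $|D|\le1/7$. If $|D|>1/7$, then $|q|(1-|D|)\ge|D|/(1+|D|)\ge1/8$, which suffices.

Summing (1), the final string satisfies $1\le1/W(z)\le6+\sum(w_iz_i+w_i^2)<8m$. A full string outside $G$ has $W=(m+\frac12)\epsilon\le1/(8m)$. Therefore, surely,

$$z\in G\qquad\text{and}\qquad\sum_i(w_iz_i+w_i^2)\ge-5.\tag{2}$$

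*The corrections predict the signs.* Let $\Sigma=\sum w_i^2$ and $\theta_i=\operatorname{sign}w_i$. Given the past, $z_i$ has mean

$$\mu_i=\eta_i-7|w_i|(\theta_i+\eta_i),$$

so $w_i\mu_i\le w_i\eta_i-\frac72w_i^2$. By Hoeffding's lemma,

$$\mathbb E\exp\sum_i\big(w_i(z_i-\mu_i)-w_i^2/2\big)\le1.$$

By (2), the sum here is at least $\Sigma-\Gamma-5$. Hence

$$\mathbb Ee^{\Sigma-\Gamma}\le e^5.\tag{3}$$

*The corrections are large.* The likelihood ratio of the law of $z$ to that of $S$ is $\Lambda=\prod_i(1+\mu_iz_i)/(1+\eta_iz_i)$. Its $i$th factor has conditional mean

$$1+\frac{(\mu_i-\eta_i)^2}{1-\eta_i^2}=1+49w_i^2\,\frac{1+\theta_i\eta_i}{1-\theta_i\eta_i}\le e^{147w_i^2}.$$

Thus $\mathbb E[\Lambda e^{-147\Sigma}]\le1$. Since $z\in G$ surely, $\mathbb E\Lambda^{-1}\le\mathbb P[S\in G]\le e^{-mJ}$. The Cauchy–Schwarz inequality gives $\mathbb Ee^{-147\Sigma/2}\le e^{-mJ/2}$, and then Jensen's inequality gives

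$$\mathbb Ee^{-\Sigma}\le e^{-mJ/147}.\tag{4}$$

Combining (3) and (4) by Cauchy–Schwarz, $\mathbb Ee^{-\Gamma/2}\le e^{5/2}e^{-mJ/294}$. Finally, $e^{5/2}+1<14$. □

Next we use this predictor to improve a centre $g$. A *set rule* assigns to any $t$ points and a random seed a set $G\subset\{-1,1\}^t$ with a membership test. Let $b\in\{4,8\}$ and $\eta=(f_P-g)/b$. From $2m$ examples, randomized rounding of $(Y_i-g(X_i))/b$ produces i.i.d. pairs $Z_i=(X_i,S_i)$ with $\mathbb E[S_i\mid X_i]=\eta(X_i)$.

For each $t$ with $m<t\le2m$, draw an independent seed $\omega_t$. It consists of a uniform permutation, a seed for the rule, and coins for the predictor. Define $\psi_t:\mathcal X\to[-\frac17,\frac17]$ at a point $X$ as follows.

1. Sort $Z_1,\dots,Z_{t-1}$, append $X$, and apply the permutation.
2. Apply the rule to the resulting $t$ points.
3. Run the predictor of Lemma 3 along the list, and return its prediction at the position of $X$.

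The new centre is

$$g'=\mathrm{clip}\Big(g+\frac bm\sum_{t=m+1}^{2m}\psi_t\Big).$$

For the analysis, take $X=X_t$ with its sign $S_t$. The permuted list is then an i.i.d. sample, independent of the remaining parts of $\omega_t$. Let $J_t$ be its exponent, given the points and the seed of the rule, and let $\Gamma_t$ be the gain of the predictor along the whole list. Let $\mathcal R_t$ be the $\sigma$-field generated by the multiset $\{Z_1,\dots,Z_t\}$ and by $(Z_i,\omega_i)_{i>t}$. Put

$$\bar J=\frac1m\sum_{t=m+1}^{2m}\mathbb E[J_t\mid\mathcal R_t].$$

**Lemma 4.** *There is a random variable $\Xi\ge0$ with $\mathbb Ee^{\Xi}\le9$ such that*

$$\mathcal E(g')\le\mathcal E(g)-\frac{\bar J}5+\frac{512\,\Xi}m .$$

*Proof.* Write $\phi_\beta(w,\eta)=w\eta-\beta w^2$. For $|w|\le\frac17$ and $|\eta|\le\frac12$ we have $|\phi_{3/4}|\le0.61|w|\le0.1$. Since $e^y\le1+y+0.6y^2$ for $|y|\le0.1$,

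$$e^{-\phi_{3/4}}\le1-\phi_1,\qquad e^{\phi_{3/4}}\le1+\phi_{1/2}.\tag{5}$$

Given $\mathcal R_t$, the permuted list is a uniform ordering of the multiset, and the position of $Z_t$ is uniform and independent of that ordering. Hence

$$\gamma_t:=\mathbb E[\phi_1(\psi_t(X_t),\eta(X_t))\mid\mathcal R_t]=\tfrac1t\,\mathbb E[\Gamma_t\mid\mathcal R_t].$$

Put $\zeta_t=\phi_{3/4}(\psi_t(X_t),\eta(X_t))$ and

$$A_1=\sum_t\Big(\frac{\mathbb E[J_t\mid\mathcal R_t]}{147}-\gamma_t\Big),\qquad A_2=\sum_t(\gamma_t-\zeta_t),\qquad A_3=\sum_t\big(\zeta_t-P\phi_{1/2}(\psi_t,\eta)\big).$$

Since $\sum_t1/t\le1$, Lemma 3 and Jensen's inequality give $\mathbb Ee^{A_1/2}\le14$.

The fields $\mathcal R_t$ increase as $t$ decreases, and the sorting makes $\zeta_t$ measurable with respect to $\mathcal R_{t-1}$. By (5), $\mathbb E[e^{-\zeta_t}\mid\mathcal R_t]\le e^{-\gamma_t}$. So $\mathbb Ee^{A_2}\le1$.

Given the seeds and $Z_1,\dots,Z_{t-1}$, the function $\psi_t$ is fixed and $X_t$ is a fresh point. So the second half of (5) gives $\mathbb Ee^{A_3}\le1$.

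By convexity, $A=A_1+A_2+A_3$ satisfies $\mathbb Ee^{A/4}\le8$. The risk is convex and truncation does not increase it, so

$$L(g)-L(g')\ge\frac{2b^2}m\sum_tP\phi_{1/2}(\psi_t,\eta)=2b^2\Big(\frac{\bar J}{147}-\frac Am\Big).$$

Since $32\le2b^2\le128$ and $\bar J\ge0$, we may take $\Xi=A_+/4$. □

Our rules will all be sublevel sets. Given a function $H$ on $\{-1,1\}^t$, evaluate it at $O(t)$ uniform points and let $\tau$ be the empirical $\frac5{12}$-quantile. We call $G=\{H\le\tau\}$ the *lower set* of $H$. By the Dvoretzky–Kiefer–Wolfowitz inequality, except with probability $e^{-t}/8$,

$$|G|\ge2^t/3\qquad\text{and}\qquad G\subset\{H\le\operatorname{median}H\}.\tag{6}$$

We shall apply Lemma 4 repeatedly, on disjoint blocks of the sample. Blocks of geometrically growing size avoid a logarithmic loss.

**Lemma 5.** *For $\alpha\in(0,1)$ and $n\ge1$ there are positive integers $m_1,\dots,m_k$ with $4\sum m_j\le n$, and weights $\lambda_j\ge0$ with $\sum\lambda_j\le1$, with the following property. If $e_0\le4$ and $e_j\le(1-\alpha)e_{j-1}+d_j/m_j$ with $d_j\ge0$, then*

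$$e_k\le\frac{32}{\alpha^2n}\Big(1+\sum_j\lambda_jd_j\Big).$$

*Proof.* Let $\rho=1-\alpha/2$, so that $1-\alpha\le\rho^2$. Let $k$ be the number of integers $i\ge0$ with $\alpha\rho^in\ge8$; it may be zero. Put $\lambda_j=\alpha\rho^{k-j}/2$ and $m_j=\lfloor\lambda_jn/4\rfloor\ge\lambda_jn/8$. Then $(1-\alpha)^k\le8/(\alpha n)$ and $(1-\alpha)^{k-j}/m_j\le32\lambda_j/(\alpha^2n)$. Unrolling the recursion gives the claim. □

Our learners start from $g_0=0$, obtain $g_j$ from $g_{j-1}$ using a fresh block of $4m_j$ examples, and return $g_k$. They store the values of the successive centres on the sample. To predict at a new point, they evaluate $g_1,\dots,g_k$ there in turn. Training and prediction therefore take polynomial time.

## 5 From Error Bounds to Learners

In this section $\mathcal F$ is arbitrary. The learners depend only on the statistic and on $\kappa$, and their guarantees hold for each distribution separately.

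### 5.1 Distribution Dependent Complexity

**Theorem 2.** *Given a statistic $U$ and $\kappa\ge4$, there is a learner, efficient apart from polynomially many calls to $U$, with the following property. Suppose that $U$ is an error bound at $P$, and that for some $u\ge1$ it satisfies on noise*

$$\mathbb P[U\ge(u+\kappa x)/m]\le e^{-x}$$

*for all $m\le n$, all centres and all $x>0$. Then, from $n$ examples,*

$$\mathbb E\,\mathcal E(\hat f)_+\le C\kappa^2u/n .$$

The proof uses the fact that reversing a random half of the residual signs produces pure noise, while randomizing that half preserves half of the signal. Reversing half of the labels is also the device behind the maximum discrepancy of [2].

*Proof.* Consider one stage and condition on the earlier ones. Let $g$ be the current centre and $\mathcal E=\mathcal E(g)$. Take $b=4$. Set aside $2m$ of the $4m$ examples as auxiliary pairs $(X_i',S_i')$, distributed like the $Z_i$.

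The rule acts on $X_1,\dots,X_t$ as follows. It fixes the coins of $U$ and tosses a fair coin for each $i\le t$. Given $s$, it forms a list whose $i$th entry is $(X_i',S_i')$ on heads and $(X_i,-s_i)$ on tails. Let $\tilde U(s)$ be the value of $U$ on this list. The rule returns the lower set of $-\tilde U$. We apply Lemma 4 conditionally on the auxiliary pairs.

Let $\mathcal A$ be the $\sigma$-field generated by the auxiliary pairs, the points and the seed of the rule. We consider two choices of $s$.

*If $s$ is uniform*, the entries of the list are i.i.d., and each sign has conditional mean $(f_P-g)/8$ given its point. This is the law of the data. So $\mathbb P[\tilde U(\sigma)\ge\mathcal E]\ge3/4$, and with probability at least $1/2$,

$$\mathbb P[\tilde U(\sigma)\ge\mathcal E\mid\mathcal A]\ge\tfrac12.\tag{7}$$

*If $s=S$*, the entries are again i.i.d., but the conditional means $\eta$ and $-\eta$ cancel. This is the law of noise. So $\mathbb P[\tilde U(S)\ge\mathcal E]\le e^{-(t\mathcal E-u)/\kappa}$, and with probability at least $7/8$,

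$$\mathbb P[\tilde U(S)\ge\mathcal E\mid\mathcal A]\le8e^{-(t\mathcal E-u)/\kappa}.\tag{8}$$

With probability at least $1/4$, all of (6), (7) and (8) hold. Then $|G|\ge2^t/3$ and $G\subset\{\tilde U\ge\mathcal E\}$. Since $\mathcal E/\kappa\le1$, it follows that $J_t\ge\mathcal E/\kappa-3u/t$. As $J_t\ge0$ always,

$$\mathbb E\Big(\mathcal E-\frac{J_t}5\Big)_+\le\Big(1-\frac1{20\kappa}\Big)\mathcal E_++\frac um .$$

By Jensen's inequality the same holds with $\bar J$ in place of $J_t$. Lemma 4 now gives

$$\mathbb E\,\mathcal E(g')_+\le\Big(1-\frac1{20\kappa}\Big)\mathcal E(g)_++\frac{Cu}m .$$

Apply Lemma 5 to $e_j=\mathbb E\,\mathcal E(g_j)_+$ with $\alpha=1/(20\kappa)$. □

### 5.2 Data Dependent Complexity

For a confident bound no assumption on noise is needed. The guarantee is expressed through the medians on the sample at hand.

**Theorem 3.** *Given a statistic $U$ and $\kappa\ge4$, there is a learner, efficient apart from polynomially many calls to $U$, with the following property. If $U$ is a $\kappa$-confident bound at $P$, then for every $x>0$, with probability at least $1-e^{-x}$,*

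$$\mathcal E(\hat f)\le C\kappa^2\,\frac{\hat u+1+x}n .$$

*Here $\hat u$ is a weighted sum, with non-random weights of total mass at most one, of numbers $t\,\hat r_U(\mathbf X;g)$. In each of them, $\mathbf X$ is a subsample of size $t\le n$ and $g$ is a centre computed from other examples.*

*Proof.* Consider one stage, with $g$ and $\mathcal E$ as before, and take $b=8$. The rule fixes the coins of $U$ and returns the lower set of $U$ as a function of the signs. Let $M_t$ be the median on noise for the $t$th permuted list. Then $\mathbb E[M_t\mid\mathcal R_t]=\hat r_t$, where $\hat r_t=\hat r_U(X_1,\dots,X_t;g)$.

Put $\theta=1/(2\kappa)$. Integrating the tail bound of Definition 2 gives $\mathbb Ee^{\theta t(\mathcal E-U)}\le2$ on data. By the definition of the exponent,

$$e^{-tJ_t}\le e^{-t}+\mathbf 1[\text{(6) fails}]+\mathbb P[U(S)\le M_t\mid\text{points, seed of the rule}].$$

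Multiply by $e^{\theta t(\mathcal E-M_t)}$, which is at most $e^{t/2}$, and take expectations:

$$\mathbb E\exp\big(t\,[\theta(\mathcal E-M_t)-J_t]\big)\le2e^{-t/2}+2\le4.\tag{9}$$

Condition on $\mathcal R_t$, and use Jensen's inequality and $\sum1/t\le1$. We find that

$$B=\sum_t\theta(\mathcal E-\hat r_t)-m\bar J$$

satisfies $\mathbb Ee^B\le4$. Substituting for $\bar J$ in Lemma 4,

$$\mathcal E(g')\le\Big(1-\frac\theta5\Big)\mathcal E(g)+\frac1m\Big(\frac1m\sum_tt\,\hat r_t+513\,\Xi'\Big),\qquad\Xi'=\frac{B_++512\,\Xi}{513},$$

and $\mathbb Ee^{\Xi'}\le9$ by convexity.

Apply Lemma 5 pathwise with $\alpha=\theta/5$. Let $\hat u$ be the sum, with weights $\lambda_j$, of the averages $m^{-1}\sum_tt\,\hat r_t$ from the successive stages. By convexity again, $\mathbb E\exp(\sum_j\lambda_j\Xi_j')\le9$. Markov's inequality completes the proof. □

By Lemma 2, Theorem 3 applies to every local bound, with its empirical fixed points in place of $\hat r_U$. Neither convexity of $\mathcal F$ nor a relation between variance and expectation is required.

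**Corollary 1.** *Suppose that an efficient local bound has $r_0(\mathbf X;g)\le u/m$ for all $m\le n$, all $\mathbf X$ and all $g$. Then one efficient learner satisfies, for every $P$ and $x>0$,*

$$\mathbb P\big[\mathcal E(\hat f)>C(u+x)/n\big]\le e^{-x},$$

*and has leave-one-out excess risk at most $Cu/n$ at size $n+1$.*

*Proof.* The first claim follows from Lemma 2 and Theorem 3. For the second, run the same learner on a fixed list of $n+1$ examples in random order. Let $(X,Y)$ be the last example, fix $f\in\mathcal F$, and put

$$e_j=\mathbb E\big[(g_j(X)-Y)^2-(f(X)-Y)^2\big].$$

In stage $j$, write $g=g_{j-1}$ and fix $t$. Condition on the earlier stages and on the multiset $T$ formed by $(X,Y)$ and the first $t-1$ examples of the block. Give $(X,Y)$ a residual sign as well. The list used to compute $\psi_t(X)$ is a uniform ordering of $T$, with $(X,Y)$ at an independent uniform position. Its signs are independent, with means $\eta_i=(Y_i-g(X_i))/8$. Let $J$ and $\Gamma$ be its exponent and gain.

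Lemma 2 applies to the deterministic examples in $T$. So the proof of (9) is valid with $\Delta_f$, computed on $T$, in place of $\mathcal E$. Jensen's inequality, applied to (9) and to Lemma 3, gives

$$\mathbb EJ\ge\theta\Delta_f-Cu/t,\qquad\mathbb E\Gamma\ge t\,\mathbb EJ/147-6 .$$

Replacing $g$ by $g+8\psi_t$ lowers the loss at $(X,Y)$ by $128\phi_{1/2}\ge128\phi_1$. The conditional mean of this decrease is at least

$$\frac{128}t\,\mathbb E\Gamma\ \ge\ \frac{\mathbb EJ}5-\frac Ct\ \ge\ \frac\theta5\Delta_f-\frac{Cu}t .$$

By exchangeability, the unconditional mean of $\Delta_f$ is $e_{j-1}$. Averaging over $t$ and using convexity gives $e_j\le(1-\theta/5)e_{j-1}+Cu/m_j$. Lemma 5 finishes the proof. □

## 6 From Learners to Error Bounds

In this section $\mathcal F$ is star-shaped around $0$, and $u$ is as in Theorem 1.

**Theorem 4.** *Let $\mathcal P$ be a model. An efficient learner yields an efficient statistic $U$ such that, for all points, centres and coins,*

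$$\mathbb P_\sigma[U\ge(Cu(m)+512x)/m]\le e^{-x}\qquad(x>0).$$

*If the learner has $\mathcal E(\hat f)\le u(m)/m$ with probability at least $7/8$ for all $m$ and all $P\in\mathcal P$, then $U$ is an error bound on $\mathcal P$. If it has $\mathcal E(\hat f)\le(u(m)+\kappa x)/m$ with probability at least $1-e^{-x}$ for all $m$, $x$ and $P\in\mathcal P$, then $U+C\kappa/m$ is a $C\kappa$-confident bound on $\mathcal P$.*

*Proof.* For $m=1$, return $4$. Otherwise run the learner on the first $\lfloor m/2\rfloor$ points with labels $(g(X_i)+8s_i)/9\in[-1,1]$. Call its output $f_1$, and put $f_2=\mathrm{clip}(9f_1)$. Return

$$U=Q(f_2-g,s)_++Cu(m)/m,$$

where $Q$ is computed on the remaining points. The claim on noise is the second part of Lemma 1, applied conditionally on $f_2$.

On data, the learner sees a sample from a distribution $P'\in\mathcal P$ with regression function $f_P/9$. Let $\mathcal E'$ denote excess risk under $P'$. For $f\in\mathcal F$ we have $f/9\in\mathcal F$, so

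$$P(f_2-f_P)^2\le81P(f_1-f_P/9)^2\le P(f-f_P)^2+81\,\mathcal E'(f_1).$$

Hence $\mathcal E(f_2)\le81\,\mathcal E'(f_1)$. By the first part of Lemma 1, with probability at least $1-e^{-x}$,

$$\mathcal E(g)=L(g)-L(f_2)+\mathcal E(f_2)\le Q(f_2-g,S)+2048x/m+81\,\mathcal E'(f_1).$$

Both claims now follow from a union bound. Take $x=\log8$ for the first, and replace $x$ by $x+\log2$ for the second. □

A leave-one-out guarantee holds for every list of labels, and for this reason it bounds the local supremum itself.

**Theorem 5.** *An efficient learner with leave-one-out excess risk at most $u(m)/m$ for all $m$ yields an efficient local bound with $r_0(\mathbf X;g)\le16u(m)/m$.*

*Proof.* Write $u=u(m)$. For $r<16u/m$, return the trivial bound $2$. Otherwise put $\beta=2\sqrt{u/(mr)}\le1/2$, and label $X_i$ with $\beta g(X_i)+s_i/2\in[-1,1]$.

Put the examples in random order and renumber them. For each of the $k\ge m/2$ indices $t>m/2$, train on the first $t-1$ examples, and write the prediction at $X_t$ as $\beta g(X_t)+a_t$. Its loss is $\frac14-(s_ta_t-a_t^2)$. Set

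$$T=\frac1k\sum_{t>m/2}(s_ta_t-a_t^2).$$

Apply the leave-one-out guarantee to each prefix, with the competitor $\beta f\in\mathcal F$. Averaging over the order and the coins gives, for every $f\in\mathcal F$,

$$\mathbb ET\ge\beta R_m^s(f-g)-\beta^2P_m(f-g)^2-2u/m.$$

Let $\bar T$ be the average of $O(m^3)$ independent repetitions. Since $|T|\le6$, we have $\bar T\ge\mathbb ET-1/m$ except with probability $e^{-m}$. Hence

$$V(r,s)=\frac{\bar T_++3u/m}\beta+\beta r$$

is a local bound.

Now fix all the orders and coins, and let $s=\sigma$. In each repetition $a_t$ depends only on earlier signs, so $\mathbb E_\sigma e^{2kT}\le1$. By convexity $\mathbb E_\sigma e^{2k\bar T}\le1$, and therefore $\mathbb E_\sigma\bar T_+\le1/(2k)\le1/m$. Thus

$$\mathbb E_\sigma V(r,\sigma)\le\frac{4u}{m\beta}+\beta r=\sqrt{r\cdot16u/m}.\qquad□$$

*Proof of Theorem 1.* The implications from (b) to (a) are Theorem 2 with Markov's inequality, Theorem 3, and Corollary 1. The converses are the two cases of Theorem 4, and Theorem 5. □

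Theorem 5 and Corollary 1 also have a consequence that does not mention complexities. For a star-shaped class, every efficient leave-one-out learner can be converted into an efficient learner with the same rate and with deviations of order $x/n$.

## 7 The Role of the Centres

We saw in Section 3 that centres inside the class determine the size of all local averages. Computationally they do not suffice. The next theorem shows that, even for a one-dimensional linear class, an optimal bound at those centres can leave a black-box learner with the slow rate.

**Theorem 6.** *For every $n$ there is a family of classes $\mathcal F_v=\{\alpha f_v:|\alpha|\le1\}$ on a domain of $8n^2$ points, with oracles $V_v$, that has the following properties.*

1. *$V_v$ satisfies Definition 1 at every centre $g\in\mathcal F_v$, with $r_0\le49/m$ for all $m$.*
2. *Suppose a learner is not told $v$, receives $n$ examples, and makes at most $e^{\sqrt n}$ oracle calls in computing all values of $\hat f$. Then for some $v$ and some $P$ with $f_P=f_v$,*
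$$\mathbb P\big[\mathcal E(\hat f)\ge1/(40\sqrt n)\big]\ge2/5 .$$

*Proof.* Let the domain be $\{1,\dots,N\}$ with $N=8n^2$, and put $\delta=n^{-1/4}/4$. For $v\in\{-1,1\}^N$ let $f_v(k)=\frac12+\delta v_k$. For a query $(\mathbf X,r,s)$ define $a\in\mathbb R^N$ by $a_k=\sum_{i:X_i=k}s_i$, and let

$$V_v(r,s)=\frac{4\sqrt r}m\Big(\frac12\Big|\sum_is_i\Big|+\max\big\{\delta|\langle a,v\rangle|,\ \|a\|_2\big\}\Big).$$

If $f,g\in\mathcal F_v$, then $f-g=\alpha f_v$ for some $\alpha$. Since $f_v\ge1/4$, the constraint $P_m(f-g)^2\le r$ forces $|\alpha|\le4\sqrt r$. So $V_v$ is an upper bound. For uniform signs, each of $\sum\sigma_i$, $\langle a,v\rangle$ and $\|a\|_2$ has second moment $m$. Hence $\mathbb E_\sigma V_v\le7\sqrt{r/m}$, which proves the first claim.

Now draw $v$ uniformly. Let $X$ be uniform and let $Y$ be a sign with mean $f_v(X)$. With probability at least $15/16$ the sample points are distinct. Condition on such a sample and on the coins of the learner. The $v_k$ are then independent. They are uniform outside the sample, and have means at most $2\delta$ in absolute value on it. For any fixed $a$,

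$$\delta\,|\mathbb E\langle a,v\rangle|\le2\delta^2\sqrt n\,\|a\|_2=\|a\|_2/8,$$

so Hoeffding's inequality gives

$$\mathbb P\big[\delta|\langle a,v\rangle|>\|a\|_2\big]\le2e^{-6\sqrt n}.$$

Run the learner with the oracle in which the maximum is replaced by $\|a\|_2$. Its queries and its output do not depend on $v$. By a union bound, this run coincides with the true one except with probability $2e^{-5}$.

In the modified run, with probability at least $1/2$, the sign $v_k$ is opposite to that of $\hat f(k)-\frac12$ on at least half of the unseen points (count zero as positive). At each such point $|\hat f(k)-f_v(k)|\ge\delta$, so

$$\mathcal E(\hat f)\ge\tfrac7{16}\delta^2\ge1/(40\sqrt n).$$

For the true run this has probability at least $\frac{15}{16}(\frac12-2e^{-5})\ge\frac25$ on average over $v$, and hence for some $v$. □

## References

1. I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.
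2. P. L. Bartlett, S. Boucheron and G. Lugosi. Model selection and error estimation. *Machine Learning*, 48, 85–113, 2002.
3. P. L. Bartlett, O. Bousquet and S. Mendelson. Localized Rademacher complexities. *COLT*, 2002.
4. P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33, 1497–1537, 2005.
5. L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 65, 181–237, 1983.
6. S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos and P. Tankala. Agnostic learning by imitating. arXiv:2611.05346, 2026.
7. N. Cesa-Bianchi and O. Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429, 2011.
8. T. M. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.
9. C. Daskalakis and N. Golowich. Is efficient PAC learning possible with an oracle that responds "yes" or "no"? *COLT*, 2024.
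10. O. Etesami, S. Mahloujifar and M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. *SODA*, 2020.
11. J. H. Friedman. Greedy function approximation: a gradient boosting machine. *Annals of Statistics*, 29, 1189–1232, 2001.
12. V. Koltchinskii and D. Panchenko. Rademacher processes and bounding the risk of function learning. *High Dimensional Probability II*, 2000.
13. W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
14. P. K. Kothari and R. Livni. Agnostic learning by refuting. *ITCS*, 2018. arXiv:1709.03871.
15. L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1, 38–53, 1973.
16. X. Li, H. Ren and Y. Zhong. Many proof complexity generators inside one demi-bits generator. arXiv:2609.23228, Appendix C, 2026.
17. T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
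18. P. Massart. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*, IX, 245–303, 2000.
19. S. Vadhan. On learning vs. refutation. *COLT*, 2017.
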